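# Markov Selection with Prescribed Marginals: Theory and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A curve of probability measures can be turned into a stochastic process by coupling consecutive measures on a finite grid and then refining the grid. Every finite chain is Markov, but the limit need not be, and the known general remedies use the order of the real line. We prove a selection theorem that holds on every Polish space: a nonempty, closed, uniformly stochastically continuous class of processes with the same marginals contains a Markov process whenever it is stable under concatenation. The proof combines a scheme resembling the pseudo-labeling of gradual domain adaptation with a minimality argument and Baire's theorem. As a consequence, every curve of finite energy in a Wasserstein space has an energy-minimizing Markov representation, which is a limit of chained optimal transport plans. This answers a question of Boubel and Juillet. We also show that, unlike on the line, the Markov limit need not be unique in $\mathbb R^3$. The same theorem extends Kellerer's theorem on Markov martingales to all dimensions, and gives a Markov superposition principle for Fokker–Planck equations with measurable, possibly degenerate coefficients. The Markov property always refers to deterministic times and the natural filtration.

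## 1 Introduction

Suppose that we know the distribution $\mu_t$ of a population at each time $t$, but not the trajectories of its members. Several classical theorems provide trajectories that fit these marginals and obey a further constraint. The constraint may be least kinetic energy (Lisini, 2007; Ambrosio et al., 2008), the martingale property (Strassen, 1965; Doob, 1968; Hirsch and Roynette, 2013), or a given drift and diffusion (Gyöngy, 1986; Figalli, 2008; Trevisan, 2016). These constraints are local in time, so one expects that the trajectories can be chosen without memory. The theorems do not say so.

On the real line, more is known. Kellerer (1972) showed that measures increasing in convex order are the marginals of a Markov martingale. Boubel and Juillet (2021, 2022) showed that a curve of finite energy has a Markov representation of least energy, which is the only Markov limit of chained optimal couplings. Both proofs use a class of kernels, Lipschitz or monotone, in which the Markov property survives limits. These classes are tied to dimension one. Boubel and Juillet raise the problem of going beyond the line in both settings, and to our knowledge it has remained open.

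Our approach has a parallel in gradual domain adaptation (Kumar et al., 2020; He et al., 2024). There, a large distribution shift is cut into small ones, and each domain passes nothing to the next except pseudo-labels. He et al. (2024) account for the errors additively along the path, and they insert new domains along Wasserstein geodesics when the given ones are too far apart. Regarding each $\mu_t$ as a domain, we face two competing facts.

**Observation 1.** *A chain of optimal couplings through finitely many domains is Markov. Its displacement is bounded by the Wasserstein length of the path, however many domains it uses.*

**Observation 2.** *A limit of such chains can have memory. The grids may miss a time at which trajectories meet, or the chains may store their past at spatial scales that vanish in the limit.*

Inserting a domain removes the memory at one time, but it changes the process and may create memory at other times. There are also uncountably many times to treat. This leads to the following questions.

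> *Beyond the real line, can the intermediate domains always be chosen so that the chains converge to a Markov process? If so, is the limit unique?*

We answer the first question positively and the second negatively. The positive answer follows from a general selection theorem (Theorem 1). Table 1 lists its consequences.

| Constraint | Previously known | This paper |
|---|---|---|
| Least energy | Markov on $\mathbb R$ | Markov on every Polish space (Theorem 3) |
| Martingale | Markov on $\mathbb R$, or on $\mathbb R^d$ after smoothing the marginals | Markov on $\mathbb R^d$ with the original marginals (Theorem 4) |
| Given drift and diffusion | Markov under uniqueness, extremality or entropy conditions | Markov for all integrable coefficients (Theorem 5) |

*Table 1: Existence of a Markov process with prescribed marginals.*

The proof has three steps.

1. We pass finitely many labels backward in time by self-training. The squared errors telescope, so finitely many intermediate domains make the process nearly Markov for these labels, at all times at once.
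2. We restrict to a minimal class of processes, in which the nearly Markov ones turn out to be dense.
3. We use semicontinuity and Baire's theorem to find a process that is exactly Markov.

## 2 Preliminaries

**Notation.** Let $(E,\mathsf d)$ be a complete separable metric space, and put $\rho=\min(\mathsf d,1)$. The coordinate maps on $E^{[0,1]}$ are denoted by $X_t$. We write $\mathcal F_I=\sigma(X_t:t\in I)$ and $\mathcal F_t=\mathcal F_{[0,t]}$. A *test function* is a bounded continuous function of finitely many coordinates. A *grid* is a finite subset of $[0,1]$ that contains $0$ and $1$.

### 2.1 Problem Setup

**Domains.** Fix probability measures $\mu=(\mu_t)_{t\in[0,1]}$ on $E$. Let $\mathcal P(\mu)$ be the set of laws on $\mathcal F_1$ under which $X_t\sim\mu_t$ for every $t$. We give it the weakest topology in which expectations of test functions are continuous. The couplings of finitely many given measures form a compact set. By the theorems of Tychonoff and Kolmogorov, $\mathcal P(\mu)$ is therefore a compact Hausdorff space.

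**Markov property.** A law $P$ is *Markov* if, for all $t\le u$ and all bounded Borel $g$,
$$
\mathbb E_P[g(X_u)\mid\mathcal F_t]=\mathbb E_P[g(X_u)\mid X_t]\quad\text{a.s.}\tag{1}
$$
This property depends only on the finite-dimensional distributions.

**Definition 1 (Concatenation).** For $P,Q\in\mathcal P(\mu)$ and $r\in[0,1]$, the law $P\otimes_rQ\in\mathcal P(\mu)$ is determined by
$$
\mathbb E_{P\otimes_rQ}[FG]=\int\mathbb E_P[F\mid X_r=x]\;\mathbb E_Q[G\mid X_r=x]\,\mu_r(dx),
$$
where $F$ is $\mathcal F_r$-measurable, $G$ is $\mathcal F_{[r,1]}$-measurable, and both are bounded.

Thus $P\otimes_rQ$ follows $P$ before $r$ and $Q$ after $r$, and the two pieces are conditionally independent given $X_r$. In particular, for $t\ge r$ and integrable $\mathcal F_{[r,1]}$-measurable $G$,
$$
\mathbb E_{P\otimes_rQ}[G\mid\mathcal F_t]=\mathbb E_Q[G\mid\mathcal F_{[r,t]}].\tag{2}
$$

We study classes $\mathcal C\subseteq\mathcal P(\mu)$ with the following properties.

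**Assumption 1 (Closedness).** $\mathcal C$ is nonempty and closed.

**Assumption 2 (Stability).** If $P,Q\in\mathcal C$ and $r\in[0,1]$, then $P\otimes_rQ\in\mathcal C$.

**Assumption 3 (Gradual Shift).** There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, such that $\mathbb E_P\,\rho(X_s,X_t)\le\omega(t-s)$ for all $P\in\mathcal C$ and $s<t$.

### 2.2 Gradual Self-Training

A *task* is a pair $(u,g)$ of a time $u$ and a bounded Borel label function $g:E\to\mathbb R$. For $r\le u$, self-training with the squared loss produces the pseudo-label
$$
\mathrm{ST}^P_{r,u}g=\operatorname*{argmin}_{h\in L^2(\mu_r)}\mathbb E_P\big(h(X_r)-g(X_u)\big)^2=\mathbb E_P[g(X_u)\mid X_r=\cdot\,].
$$
We always take a bounded Borel version, so that $(r,\mathrm{ST}^P_{r,u}g)$ is again a task.

**Definition 2 (Memory).** For a task $(u,g)$ and $t\le u$, let
$$
A_t(P;u,g)=\big\|\mathbb E_P[g(X_u)\mid\mathcal F_t]\big\|_{L^2(P)}^2,\qquad
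B_t(P;u,g)=\big\|\mathbb E_P[g(X_u)\mid X_t]\big\|_{L^2(P)}^2 .
$$
The *memory* at time $t$ is $D_t=A_t-B_t$. Given a finite set $\mathcal G$ of tasks, we call $P$ *$(\mathcal G,\varepsilon)$-Markov* if $D_t(P;u,g)\le\varepsilon$ for all $(u,g)\in\mathcal G$ and all $t\in[0,u]$.

The memory is the squared $L^2$ distance between the two sides of (1). Note that $A_t$ is nondecreasing in $t$, and that $0\le B_t\le A_t\le\|g\|^2_{L^2(\mu_u)}$.

## 3 Theoretical Analyses

We first study a single concatenation, then finitely many, and finally pass to the limit. All proofs are in Appendix A.

### 3.1 Memory across an Intermediate Domain

Because the marginals are fixed, some continuity holds even for discontinuous labels.

**Lemma 1 (Continuity).**

1. *If $F$ is a test function and $g\in L^1(\mu_u)$, then $P\mapsto\mathbb E_P[F\,g(X_u)]$ is continuous on $\mathcal P(\mu)$.*
2. *The law $P\otimes_rQ$ is continuous in $P$ for fixed $Q$, and in $Q$ for fixed $P$.*
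3. *For a task $(u,g)$ and $s\le u$, the map $P\mapsto A_s(P;u,g)$ is lower semicontinuous.*
4. *Under Assumption 3, the map $(t,P)\mapsto B_t(P;u,g)$ is lower semicontinuous on $[0,u]\times\mathcal C$.*

The later piece of a concatenation affects predictions in the earlier piece only through pseudo-labels. Let $\mathcal G^{Q,r}$ be obtained from $\mathcal G$ by replacing each task $(u,g)$ with $u>r$ by $(r,\mathrm{ST}^Q_{r,u}g)$, and keeping the others.

**Lemma 2 (Memory Is Not Amplified).** *Suppose that $D_t(Q;u,g)\le\varepsilon$ whenever $(u,g)\in\mathcal G$ and $r<t\le u$. If $P$ is $(\mathcal G^{Q,r},\varepsilon)$-Markov, then $P\otimes_rQ$ is $(\mathcal G,\varepsilon)$-Markov.*

The squared error of one self-training step equals the decrease in the squared norm of the label. Along any sequence of domains, these errors therefore sum to at most $\|g\|^2$. If we insert a domain each time the squared norm falls by $\varepsilon$, the procedure must stop.

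**Proposition 1 (Finitely Many Domains Suffice).** *Under Assumptions 1–3, $\mathcal C$ contains a $(\mathcal G,\varepsilon)$-Markov law for every finite $\mathcal G$ and every $\varepsilon>0$.*

### 3.2 A Topological View of Self-Training

By Observation 2, we cannot simply take a limit in Proposition 1. We need to improve a law while moving it arbitrarily little.

Call a class *minimal* if it satisfies Assumptions 1 and 2 and no proper subset does. By compactness, the intersection of a totally ordered family of classes satisfying these two assumptions satisfies them as well. Zorn's lemma thus gives a minimal class inside $\mathcal C$, and it inherits Assumption 3.

**Proposition 2 (Density).** *In a minimal class satisfying Assumption 3, the $(\mathcal G,\varepsilon)$-Markov laws are dense, for every finite $\mathcal G$ and every $\varepsilon>0$.*

The proof follows the order of self-training. We approximate the later piece first and read off its pseudo-labels. Only then do we approximate the earlier piece, for those particular labels. This is why separate continuity is enough.

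### 3.3 Markov Selection Theorem

**Theorem 1 (Markov Selection with Prescribed Marginals).** *Under Assumptions 1–3, $\mathcal C$ contains a Markov law. Moreover, in every minimal subclass of $\mathcal C$, the Markov laws contain a dense $G_\delta$ set.*

**Comparison with Krylov (1973) and Kellerer (1972).** Krylov selects a Markov solution of a martingale problem by successively maximizing functionals of the one-time marginals. His procedure chooses the marginals, and all such functionals are constant on $\mathcal P(\mu)$. Kellerer's argument keeps the marginals, but needs a class on which concatenation is jointly continuous. Theorem 1 needs no such class.

**Remarks on the Technique.** The use of a minimal closed set for a separately continuous operation is borrowed from the idempotent lemma of Ellis (1958). Recovering information from separate continuity by Baire category is in the spirit of Namioka (1974). The stopping rule in Proposition 1 is an energy increment argument of the kind used for regularity lemmas. He et al. (2024) use a similar scheme of inserting domains, passing pseudo-labels and adding the errors. We do not use their bounds.

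**Remarks on the Filtration.** Theorem 1 does not assert the strong Markov property. One cannot even replace $\mathcal F_t$ by $\mathcal F_{t+}$ at every $t$ (Section 5.1). One can do so outside a countable set of times. Indeed, $L^2(P)$ is separable by Assumption 3, and the spaces $L^2(\mathcal F_{t+})\ominus L^2(\mathcal F_t)$ are mutually orthogonal, so only countably many are nonzero.

## 4 Markov Processes from Gradual Transport

### 4.1 Chains of Couplings

For each $s<t$, fix a coupling $\pi_{s,t}$ of $\mu_s$ and $\mu_t$. For a grid $R$, define $P^R\in\mathcal P(\mu)$ as follows. The coordinates $(X_t)_{t\in R}$ form the Markov chain in which consecutive times $s<t$ have joint law $\pi_{s,t}$. The other coordinates, which play no role, are independent of this chain and of each other.

We call $P$ a *limit of chains* if, for every grid $S$, every neighborhood of $P$ contains some $P^R$ with $R\supseteq S$.

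**Theorem 2 (Choice of Intermediate Domains).** *Suppose that $\mathbb E_{P^R}\,\rho(X_s,X_t)\le\omega(t-s)$ for every grid $R$ and all $s<t$ in $R$, where $\omega(0+)=0$. Then some limit of chains $P$ is Markov. Moreover, there are grids $R_1\subseteq R_2\subseteq\cdots$ with dense union such that the finite-dimensional distributions of $P^{R_n}$ converge to those of $P$ on $\bigcup_nR_n$.*

### 4.2 Markov Lifts of Wasserstein Curves

Fix $p\in(1,\infty)$. The *energy* of a curve $\gamma$ in a metric space is
$$
\mathcal E(\gamma)=\sup_{0=t_0<\dots<t_k=1}\ \sum_{i=1}^k\frac{\operatorname{dist}(\gamma_{t_{i-1}},\gamma_{t_i})^p}{(t_i-t_{i-1})^{p-1}}.
$$
When it is finite, it equals the integral of the $p$-th power of the metric speed. For a curve $\mu$ of measures with finite $p$-th moments, we use the Wasserstein distance $W_p$.

A *lift* of $\mu$ is a process $X$ with continuous paths and marginals $\mu_t$. Each pair $(X_s,X_t)$ is a coupling, so every lift satisfies $\mathbb E\,\mathcal E(X)\ge\mathcal E(\mu)$. A lift is *optimal* if equality holds.

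**Theorem 3 (Optimal Markov Lifts).** *Let $\mathcal E(\mu)<\infty$, and let $\pi_{s,t}$ be any choice of $W_p$-optimal couplings. Then $\mu$ has an optimal lift that is Markov and is a limit of chains. If $E=\mathbb R^d$, this lift is the weak limit in $C([0,1];\mathbb R^d)$ of the linearly interpolated chains along a nested sequence of grids.*

The marginals of an interpolated chain run along Wasserstein geodesics between consecutive grid points. They are the population version of the domains generated by He et al. (2024).

**Comparison with Lisini (2007) and Boubel and Juillet (2021).** Lisini constructs optimal lifts from chained optimal couplings, without the Markov property. Boubel and Juillet prove Theorem 3 for $E=\mathbb R$ and $p=2$, using monotone kernels. Theorem 3 needs no order, linear structure or local compactness.

### 4.3 Markov Martingales

For measures on $\mathbb R^d$ with finite first moments, write $\nu\preceq\nu'$ if $\int f\,d\nu\le\int f\,d\nu'$ for all convex $f$. By Strassen (1965), this holds exactly when there are $Y\sim\nu$ and $Z\sim\nu'$ with $\mathbb E[Z\mid Y]=Y$.

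**Theorem 4 (Kellerer's Theorem in $\mathbb R^d$).** *Let $(\mu_t)_{t\in[0,1]}$ be probability measures on $\mathbb R^d$ with finite first moments, such that $\mu_s\preceq\mu_t$ for $s\le t$. Then there is a Markov martingale with marginals $\mu_t$.*

No continuity in $t$ is assumed, because the proof fills each jump with generated intermediate domains. The result extends to $t\in[0,\infty)$ by concatenating at the integers.

**Comparison with Pammer et al. (2022).** For $d=1$ this is Kellerer's theorem; see also Lowther (2008) and Beiglböck et al. (2016). For $d\ge2$, Hirsch and Roynette (2013) obtain a martingale that need not be Markov. Pammer et al. (2022) obtain a strongly Markov diffusion after Gaussian regularization of the marginals, and give a non-existence example without regularization. As we understand it, that example concerns the Markov property in the right-continuous filtration, which is stronger than (1). Theorem 4 gives (1), the property in Kellerer's original statement, and leaves the marginals unchanged.

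### 4.4 Markov Superposition Principle

Let $b(t,x)\in\mathbb R^d$ and $a(t,x)\in\mathbb R^{d\times d}$ be Borel, with $a$ symmetric and positive semidefinite. Put $L_tf=b\cdot\nabla f+\frac12\operatorname{tr}(a\nabla^2f)$.

**Theorem 5 (Markov Superposition).** *Let $(\mu_t)$ be a weakly continuous curve of probability measures on $\mathbb R^d$ such that*
$$
\int_0^1\!\!\int(|b|+\operatorname{tr}a)\,d\mu_t\,dt<\infty,\qquad
\int f\,d\mu_t-\int f\,d\mu_0=\int_0^t\!\!\int L_rf\,d\mu_r\,dr
$$
*for all $t$ and all $f\in C_c^\infty$. Then there is a Markov process $X$ with continuous paths and marginals $\mu_t$ such that $f(X_t)-\int_0^tL_rf(X_r)\,dr$ is a martingale for every $f\in C_c^\infty$.*

**Comparison with Trevisan (2016).** Without the word "Markov", this is Theorem 2.5 of Trevisan (2016), which we use in the proof. Markov solutions were known under uniqueness or extremality conditions (Rehmeier and Röckner, 2022), and by minimizing entropy relative to a Markov reference law (Athreya et al., 2023).

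**Markovian Projection.** Let $dZ_t=\beta_t\,dt+\sigma_t\,dW_t$ be an Itô process with $\mathbb E\int_0^1(|\beta_t|+|\sigma_t|^2)\,dt<\infty$. Let $b$ and $a$ be the conditional expectations of $\beta_t$ and $\sigma_t\sigma_t^\top$ given $(t,Z_t)$, under $dt\otimes\mathbb P$. By Itô's formula, the marginals of $Z$ satisfy the hypotheses of Theorem 5. Hence the mimicking diffusion of Gyöngy (1986) and Brunick and Shreve (2013) can always be chosen Markov, even when its equation has many solutions.

## 5 Examples

Both examples use $p=2$.

### 5.1 Choice of Grid

Fix an irrational $c\in(0,1)$, and let $\mu_t=\frac12(\delta_{t-c}+\delta_{c-t})$ on $\mathbb R$. Optimal couplings are monotone, so the dyadic chains converge to $\pm|t-c|$ with one random sign. This limit is not Markov at time $c$. The grids in Theorem 3 must therefore depend on the curve.

Under any lift, $X_c=0$ and the sign of $X_1$ is $\mathcal F_{c+}$-measurable. Hence no lift is Markov in the right-continuous filtration.

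### 5.2 Non-Uniqueness of the Markov Limit

On the line, all Markov limits of chained optimal couplings coincide (Boubel and Juillet, 2021). In higher dimensions, a finite composition of optimal maps depends on the intermediate measures (Abdelgalil and Georgiou, 2024, 2026). We show that this dependence can survive refinement along one fixed curve.

Write $r_\pm=\max(\pm r,0)$, and define
$$
w(r)=\begin{cases}\frac r5\sin(\pi\log_2r),&r>0,\\[2pt]0,&r\le0,\end{cases}
\qquad z(r)=\big(r_-+w(r),\ r_+\big)\in\mathbb R^2 .
$$
Let $\tau$ be uniform on $[0,1]$, and let $\sigma$ be an independent uniform sign. Let $\mu_t$ be the law of $(3\tau,\ \sigma z(t-\tau))\in\mathbb R^3$.

**Proposition 3 (Two Markov Limits).** *This curve is Lipschitz in $W_2$, and the optimal coupling between any two of its measures is unique. The interpolated chains on the grids $2^{-n}\mathbb Z\cap[0,1]$ converge along even $n$ and along odd $n$. The two limits are different optimal Markov lifts.*

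## 6 Conclusion

A closed constraint that is local in time and forces gradual motion can be met by a Markov process whenever it can be met at all, with the same marginals. This gives optimal Markov lifts on Polish spaces, Kellerer's theorem in $\mathbb R^d$, and a Markov superposition principle. The selection is not constructive, and Proposition 3 shows that chained optimal transport does not single out one process in dimension three or higher. We have not determined whether the Markov limit is unique in the plane.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

*Part 1.* Choose bounded continuous $g_n\to g$ in $L^1(\mu_u)$. For every $P\in\mathcal P(\mu)$,
$$
\big|\mathbb E_P[Fg(X_u)]-\mathbb E_P[Fg_n(X_u)]\big|\le\|F\|_\infty\|g-g_n\|_{L^1(\mu_u)}.
$$
So the map is a uniform limit of continuous maps.

*Part 2.* Let $F$ and $G$ be test functions of times in $[0,r]$ and $[r,1]$, respectively. The expectations of such products $FG$ are continuous and separate the points of the compact space $\mathcal P(\mu)$. They therefore generate its topology. For fixed $Q$, put $h=\mathbb E_Q[G\mid X_r=\cdot\,]$. Then $\mathbb E_{P\otimes_rQ}[FG]=\mathbb E_P[Fh(X_r)]$, which is continuous in $P$ by Part 1. The argument for $Q$ is symmetric.

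*Part 3.* Test functions of times in $[0,s]$ are dense in $L^2(\mathcal F_s,P)$. Taking the supremum over them,
$$
A_s(P;u,g)=\sup_F\big\{2\,\mathbb E_P[Fg(X_u)]-\mathbb E_P[F^2]\big\}.
$$
Each expression in braces is continuous in $P$.

*Part 4.* Functions that are Lipschitz for $\rho$ are bounded, and they are dense in every $L^2(\mu_t)$. Taking the supremum over them,
$$
B_t(P;u,g)=\sup_h\big\{2\,\mathbb E_P[h(X_t)g(X_u)]-\mathbb E_P[h(X_t)^2]\big\}.
$$
For fixed $t$, the expression in braces is continuous in $P$. Replacing $t$ by $t'\ne t$ changes it by at most $2(\|g\|_\infty+\|h\|_\infty)\operatorname{Lip}(h)\,\omega(|t-t'|)$, uniformly over $P\in\mathcal C$. So it is jointly continuous, and the supremum is jointly lower semicontinuous. ∎

### A.2 Proof of Lemma 2

Put $P'=P\otimes_rQ$, and let $(u,g)\in\mathcal G$ and $t\le u$. There are three cases.

If $u\le r$, then $(u,g)\in\mathcal G^{Q,r}$. Since $P'=P$ on $\mathcal F_r$, we get $D_t(P';u,g)=D_t(P;u,g)\le\varepsilon$.

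If $t\le r<u$, let $h=\mathrm{ST}^Q_{r,u}g$. By (2), $\mathbb E_{P'}[g(X_u)\mid\mathcal F_r]=h(X_r)$. Both $\mathcal F_t$ and $\sigma(X_t)$ are contained in $\mathcal F_r$, so the tower property gives
$$
D_t(P';u,g)=D_t(P;r,h)\le\varepsilon .
$$

If $r<t\le u$, then $(X_t,X_u)$ has the same law under $P'$ and $Q$, so $B_t(P';u,g)=B_t(Q;u,g)$. By (2),
$$
A_t(P';u,g)=\big\|\mathbb E_Q[g(X_u)\mid\mathcal F_{[r,t]}]\big\|^2_{L^2(Q)}\le A_t(Q;u,g).
$$
Hence $D_t(P';u,g)\le D_t(Q;u,g)\le\varepsilon$. ∎

### A.3 Proof of Proposition 1

**Tasks at a common time.** We prove by induction on $n\ge1$ that the claim holds for every set $\mathcal G=\{(u,g_1),\dots,(u,g_k)\}$, at any time $u$, with $\sum_j\|g_j\|^2_{L^2(\mu_u)}\le n\varepsilon$. For $n=1$, every law in $\mathcal C$ works.

Let $n\ge2$. Choose any $Q\in\mathcal C$, and define
$$
e(t)=\sum_jB_t(Q;u,g_j),\qquad J=\{t\in[0,u]:e(t)\le(n-1)\varepsilon\}.
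$$
For $t\in[0,u]\setminus J$,
$$
\sum_jD_t(Q;u,g_j)\le n\varepsilon-e(t)<\varepsilon.\tag{3}
$$
If $J$ is empty, then $Q$ is the required law.

Otherwise $J$ is closed by Lemma 1(4), and we let $r=\max J$. All tasks in $\mathcal G^{Q,r}$ have time $r$, and their squared norms sum to at most $e(r)\le(n-1)\varepsilon$. By induction, there is a $(\mathcal G^{Q,r},\varepsilon)$-Markov law $P\in\mathcal C$. Since (3) holds on $(r,u]$, Lemma 2 shows that $P\otimes_rQ$ is $(\mathcal G,\varepsilon)$-Markov. It belongs to $\mathcal C$ by Assumption 2.

**Tasks at several times.** We use induction on the number of distinct times in $\mathcal G$. Let $u>r$ be the two largest. By the first part, choose $Q\in\mathcal C$ whose memory is at most $\varepsilon$ for all the tasks at time $u$. The set $\mathcal G^{Q,r}$ has fewer distinct times than $\mathcal G$, so there is a $(\mathcal G^{Q,r},\varepsilon)$-Markov law $P\in\mathcal C$. By Lemma 2, $P\otimes_rQ\in\mathcal C$ is $(\mathcal G,\varepsilon)$-Markov. ∎

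### A.4 Proof of Proposition 2

Let $\mathcal A$ be the minimal class, and let $\mathcal M(\mathcal G,\varepsilon)$ be the set of its $(\mathcal G,\varepsilon)$-Markov laws. Define
$$
\mathcal B=\bigcap_{\mathcal G\text{ finite},\ \varepsilon>0}\overline{\mathcal M(\mathcal G,\varepsilon)}\subseteq\mathcal A .
$$
By Proposition 1, each $\mathcal M(\mathcal G,\varepsilon)$ is nonempty. Any finite intersection of these sets contains another one, obtained by taking the union of the task sets and the smallest $\varepsilon$. By compactness, $\mathcal B$ is nonempty and closed.

We show that $\mathcal B$ is stable under concatenation. Let $P,Q\in\mathcal B$ and $r\in[0,1]$. Fix $\mathcal G$, $\varepsilon$ and an open neighborhood $W$ of $P\otimes_rQ$.

By Lemma 1(2), the set $\{Q':P\otimes_rQ'\in W\}$ is an open neighborhood of $Q$. Since $Q\in\mathcal B$, it contains some $Q'\in\mathcal M(\mathcal G,\varepsilon)$.

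Now fix this $Q'$. The set $\{P':P'\otimes_rQ'\in W\}$ is an open neighborhood of $P$. Since $P\in\mathcal B$, it contains some $P'\in\mathcal M(\mathcal G^{Q',r},\varepsilon)$.

By Lemma 2, $P'\otimes_rQ'$ lies in $W\cap\mathcal M(\mathcal G,\varepsilon)$. As $W$, $\mathcal G$ and $\varepsilon$ were arbitrary, $P\otimes_rQ\in\mathcal B$.

Thus $\mathcal B$ satisfies Assumptions 1 and 2. Minimality gives $\mathcal B=\mathcal A$, which is the claim. ∎

### A.5 Proof of Theorem 1

Let $\mathcal A\subseteq\mathcal C$ be minimal. All topological notions below are relative to $\mathcal A$.

**One task and one starting time.** Fix a task $(u,g)$, which we drop from the notation, and fix $s\le u$. Put
$$
M_s(P)=\min_{t\in[s,u]}B_t(P).
$$
By Lemma 1(4) and compactness of $[s,u]$, the function $M_s$ is lower semicontinuous. We claim that for every $\varepsilon>0$, the set $\{M_s\ge A_s-2\varepsilon\}$ has dense interior.

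Let $U$ be nonempty and open, and put $\alpha=\sup_UA_s<\infty$. By Lemma 1(3), the nonempty set $U\cap\{A_s>\alpha-\varepsilon\}$ is open. By Proposition 2, it contains a law $P_0$ with $D_t(P_0)\le\varepsilon$ for all $t\le u$. For $t\in[s,u]$,
$$
B_t(P_0)\ge A_t(P_0)-\varepsilon\ge A_s(P_0)-\varepsilon>\alpha-2\varepsilon .
$$
Hence $V=U\cap\{M_s>\alpha-2\varepsilon\}$ is nonempty and open. On $V$ we have $A_s\le\alpha$, and therefore $M_s>A_s-2\varepsilon$. This proves the claim.

**Baire's theorem.** For each rational $u\in[0,1]$, choose a countable set $\Gamma_u$ of bounded Borel functions that is dense in $L^2(\mu_u)$. Apply the claim to all rational $s\le u$, all $g\in\Gamma_u$ and all $\varepsilon=1/n$. Since $\mathcal A$ is compact Hausdorff, we obtain a dense $G_\delta$ set of laws $P$ such that
$$
B_t(P;u,g)\ge A_s(P;u,g)\quad\text{for all rational }s\le u,\ \text{all }g\in\Gamma_u\ \text{and all real }t\in[s,u].\tag{4}
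$$

**Every such law is Markov.** Fix a rational $u$, a function $g\in\Gamma_u$ and a real $t\le u$. If $t=0$, then (1) is trivial. If $t>0$, take rational $s_n\uparrow t$. By Assumption 3, $X_{s_n}\to X_t$ in probability, so the $\sigma$-fields $\mathcal F_{s_n}$ generate $\mathcal F_t$ up to null sets. Martingale convergence gives $A_{s_n}\to A_t$. By (4), $B_t\ge A_t$. Thus $D_t=0$, which is (1).

By density of $\Gamma_u$, (1) holds for all bounded Borel $g$ when $u$ is rational. For real $u>t$ and bounded continuous $g$, take rational $u_n\in(t,u]$ with $u_n\to u$. Then $g(X_{u_n})\to g(X_u)$ in $L^2(P)$, so (1) holds for $(u,g)$. Density in $L^2(\mu_u)$ extends it to all bounded Borel $g$. ∎

### A.6 Proof of Theorem 2

Let $\mathcal C=\bigcap_S\overline{\{P^R:R\supseteq S\}}$ be the set of limits of chains. It is closed, and it is nonempty by compactness. We will use the following immediate property several times:

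$(\ast)$ A closed set that contains $P^R$ for all $R\supseteq\{s,t\}$ contains $\mathcal C$.

Since $\rho(X_s,X_t)$ is a test function, $(\ast)$ gives Assumption 3.

For Assumption 2, let $P,Q\in\mathcal C$ and $r\in[0,1]$. Let $W$ be an open neighborhood of $P\otimes_rQ$, and let $S$ be a grid, which we may enlarge to contain $r$. By Lemma 1(2), there is $R\supseteq S$ with $P\otimes_rP^R\in W$. By the same lemma, there is then $R'\supseteq S$ with $P^{R'}\otimes_rP^R\in W$. This concatenation equals $P^{R''}$, where
$$
R''=(R'\cap[0,r])\cup(R\cap[r,1])\supseteq S .
$$
Hence $P\otimes_rQ\in\mathcal C$. Theorem 1 now gives a Markov law $P\in\mathcal C$.

Finally, put $R_0=\{0,1\}$. Given $R_0,\dots,R_{n-1}$, choose a grid $R_n$ containing $R_{n-1}$ and $2^{-n}\mathbb Z\cap[0,1]$ such that, for each $k<n$, the laws of $(X_t)_{t\in R_k}$ under $P^{R_n}$ and $P$ are within Prokhorov distance $1/n$. This is possible because $P$ is a limit of chains. These grids have the required properties. ∎

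### A.7 Proof of Theorem 3

Let $\mathcal E_{s,t}$ be the energy of $\mu$ restricted to $[s,t]$. By definition, these energies sum to at most $\mathcal E(\mu)$ over the intervals of any grid.

Let $s=t_0<\dots<t_k=t$ be consecutive points of a grid $R$. By the inequalities of Minkowski and Hölder,
$$
\big\|\mathsf d(X_s,X_t)\big\|_{L^p(P^R)}\le\sum_{i=1}^kW_p(\mu_{t_{i-1}},\mu_{t_i})\le(t-s)^{1-1/p}\,\mathcal E_{s,t}^{1/p}.
$$
So Theorem 2 applies with $\omega(\delta)=\delta^{1-1/p}\mathcal E(\mu)^{1/p}$. Let $P$ be the resulting Markov law. The expectation of $\mathsf d(X_s,X_t)^p$ is lower semicontinuous on $\mathcal P(\mu)$, so $(\ast)$ gives
$$
\mathbb E_P\,\mathsf d(X_s,X_t)^p\le(t-s)^{p-1}\mathcal E_{s,t}\qquad\text{for all }s<t.\tag{5}
$$

Put
$$
S_n=2^{n(p-1)}\sum_{k=1}^{2^n}\mathsf d\big(X_{(k-1)2^{-n}},X_{k2^{-n}}\big)^p .
$$
By the triangle inequality and Hölder's inequality, the sums defining the energy increase under refinement. Thus $S_n$ increases to a limit $S$, and (5) gives $\mathbb E_PS\le\mathcal E(\mu)$. For dyadic $s<t$ we have $\mathsf d(X_s,X_t)\le S^{1/p}(t-s)^{1-1/p}$.

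Since $E$ is complete, the path on the dyadic times almost surely extends to a continuous path $\widetilde X$. By (5), $\widetilde X$ is a modification of $X$, so it is Markov and has marginals $\mu_t$. By continuity, $\mathcal E(\widetilde X)=S$. Hence $\widetilde X$ is an optimal lift.

Now let $E=\mathbb R^d$, and let $Y^n$ be the linear interpolation of the chain on the grid $R_n$ of Theorem 2. Then $Y^n_0\sim\mu_0$ and $\mathbb E\,\mathcal E(Y^n)\le\mathcal E(\mu)$. The energy controls the Hölder seminorm of order $1-1/p$, so $(Y^n)$ is tight by the Arzelà–Ascoli theorem. Every subsequential limit has the finite-dimensional distributions of $\widetilde X$ on the dense set $\bigcup_nR_n$. It therefore has the law of $\widetilde X$. ∎

### A.8 Proof of Theorem 4

Put $\varphi(x)=\sqrt{1+|x|^2}$ and $m(t)=\int\varphi\,d\mu_t$, which is nondecreasing. Let $\mathcal K=\{\nu:\nu\preceq\mu_1\}$.

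Testing with $(|x|-K)_+$ shows that $\mathcal K$ is uniformly integrable. Integrals of Lipschitz functions therefore converge along weakly convergent sequences in $\mathcal K$. The convex order can be tested on Lipschitz convex functions. It follows that $\mathcal K$ is weakly compact and that $\preceq$ is closed on $\mathcal K$.

**Martingale couplings are gradual.** Let $Y$ and $Z$ have laws in $\mathcal K$, with $\mathbb E[Z\mid Y]=Y$. The function
$$
H(y,z)=\varphi(z)-\varphi(y)-\nabla\varphi(y)\cdot(z-y)
$$
is continuous, nonnegative, and positive for $y\ne z$. Since $\nabla\varphi$ is bounded, $\mathbb EH(Y,Z)=\mathbb E\varphi(Z)-\mathbb E\varphi(Y)$.

For $0<\eta<K$, let $c(K,\eta)>0$ be the minimum of $H$ on $\{|y|,|z|\le K,\ |y-z|\ge\eta\}$. By Markov's inequality,
$$
\mathbb E\rho(Y,Z)\le\omega_0\big(\mathbb E\varphi(Z)-\mathbb E\varphi(Y)\big),\qquad
\omega_0(\delta)=\inf_{K,\eta}\Big\{\eta+\frac{2m(1)}K+\frac\delta{c(K,\eta)}\Big\}.\tag{6}
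$$
Here $\omega_0(0)=\omega_0(0+)=0$.

**Generating the missing domains.** If $m(0)=m(1)$, then Strassen's theorem and (6) show that all the $\mu_t$ coincide, and a constant process works. Otherwise put
$$
\lambda=m(1)-m(0),\qquad \theta(t)=\frac{m(t)-m(0)}{\lambda}.
$$
By Strassen's theorem and (6), the formula $\nu_{\theta(t)}=\mu_t$ defines a map on $\theta([0,1])$ that is uniformly continuous for the bounded Lipschitz metric. Extend it by continuity to the closure of $\theta([0,1])$. On each complementary interval $(v_0,v_1)$, set
$$
\nu_{(1-q)v_0+qv_1}=(1-q)\nu_{v_0}+q\nu_{v_1},\qquad 0<q<1 .
$$
The curve $(\nu_v)_{v\in[0,1]}$ lies in $\mathcal K$, increases in convex order, and satisfies $\int\varphi\,d\nu_v=m(0)+\lambda v$.

**Selection.** For $v<v'$, choose a martingale coupling $\pi_{v,v'}$ of $\nu_v$ and $\nu_{v'}$. Each chain is a martingale on its grid. By (6), Theorem 2 applies with $\omega(\delta)=\omega_0(\lambda\delta)$. Let $P\in\mathcal P(\nu)$ be a Markov limit of chains.

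For $v<v'$ and bounded continuous $f$, the condition $\mathbb E[f(X_v)(X_{v'}-X_v)]=0$ is closed by Lemma 1(1). By $(\ast)$, it holds under $P$. Hence $\mathbb E_P[X_{v'}\mid X_v]=X_v$, and the Markov property makes $X$ a martingale. Since $\theta$ is deterministic and nondecreasing, $(X_{\theta(t)})_{t\in[0,1]}$ is a Markov martingale with marginals $\mu_t$. ∎

### A.9 Proof of Theorem 5

Let $\mathcal S$ be the set of laws on $C([0,1];\mathbb R^d)$ that have marginals $\mu_t$ and solve the martingale problem in the statement. By Theorem 2.5 of Trevisan (2016), our hypotheses imply that $\mathcal S$ is nonempty. Let $\mathcal C$ be its image in $\mathcal P(\mu)$. We check Assumptions 1–3.

**Gradual shift.** Under any $P\in\mathcal S$, the process $N_t=X_t-X_0-\int_0^tb(r,X_r)\,dr$ is a continuous local martingale with quadratic variation $\int_0^ta(r,X_r)\,dr$. It is square integrable by hypothesis. Thus
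$$
\mathbb E_P|X_t-X_s|\le\int_s^t\!\!\int|b|\,d\mu_r\,dr+\Big(\int_s^t\!\!\int\operatorname{tr}a\,d\mu_r\,dr\Big)^{1/2}.
$$
Absolute continuity of the integral gives Assumption 3.

**Closedness.** We show that $\mathcal S$ is weakly compact. Let $\chi_K$ be the indicator of $\{|b|+\operatorname{tr}a>K\}$, and put
$$
\eta_K=\int_0^1\!\!\int\chi_K\,(|b|+\operatorname{tr}a)\,d\mu_r\,dr ,
$$
which tends to $0$ as $K\to\infty$. Write $X-X_0=Y+Z$, where $Z_t=\int_0^t\chi_K(r,X_r)\,dX_r$. The inequalities of Doob and Burkholder–Davis–Gundy give
$$
\mathbb E_P\sup_t|Z_t|\le\eta_K+2\sqrt{\eta_K},\qquad \mathbb E_P|Y_t-Y_s|^4\le C_K|t-s|^2,
$$
uniformly over $P\in\mathcal S$. Choosing $K$ large and applying Kolmogorov's criterion to $Y$, we see that the modulus of continuity of $X$ tends to zero in probability, uniformly over $\mathcal S$. The initial law is fixed, so $\mathcal S$ is tight.

A law with marginals $\mu_t$ belongs to $\mathcal S$ exactly when
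$$
\mathbb E\Big[F\Big(f(X_t)-f(X_s)-\int_s^tL_rf(X_r)\,dr\Big)\Big]=0\tag{7}
$$
for all $s<t$, all $f\in C_c^\infty$ and all test functions $F$ of times in $[0,s]$. Approximate $(r,x)\mapsto L_rf(x)$ in $L^1(\mu_r(dx)\,dr)$ by bounded continuous functions. The resulting error in (7) tends to zero uniformly over laws with these marginals. So (7) is a closed condition, and $\mathcal S$ is compact. Its continuous image $\mathcal C$ is compact too.

**Stability.** Let $P,Q\in\mathcal S$ and $r\in[0,1]$. Draw one path from each law, conditionally independently given a common value at time $r$, and join the paths there. This gives a continuous process with law $P\otimes_rQ$.

For $t\le r$, identity (7) is inherited from $P$. For $s\ge r$, the increment in (7) depends only on the path after time $r$. By (2), its conditional expectation given $\mathcal F_s$ equals its conditional expectation under $Q$ given $\mathcal F_{[r,s]}$, which is zero. For $s<r<t$, split the increment at $r$. Hence $P\otimes_rQ\in\mathcal C$.

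Theorem 1 now gives a Markov element of $\mathcal S$. ∎

### A.10 Proof of Proposition 3

We have $|w'|\le\frac15\sqrt{1+(\pi/\ln2)^2}<1$ on $(0,\infty)$. So $w$ is 1-Lipschitz, $z$ is Lipschitz, and $\mu$ is Lipschitz in $W_2$. Since $z$ vanishes only at $0$, the position at any fixed time almost surely determines $(\tau,\sigma)$.

**Optimal couplings.** Fix $s<t$. A coupling of $\mu_s$ and $\mu_t$ is a coupling of two copies $(\tau,\sigma)$ and $(\tau',\sigma')$. It is optimal exactly when it maximizes
$$
\mathbb E\big[9\tau\tau'+\sigma\sigma'\langle z(s-\tau),z(t-\tau')\rangle\big].
$$
This is at most $\mathbb E\,\Phi(\tau,\tau')$, where $\Phi(\tau,\tau')=9\tau\tau'+|\langle z(s-\tau),z(t-\tau')\rangle|$. Checking the four sign cases and using $|w(r)|\le r_+/5$, we find
$$
|\langle z(r),z(r')\rangle|=r_-r'_-+r_+r'_++w(r)w(r')+r_-|w(r')|+|w(r)|\,r'_- .
$$
Thus $\Phi(\tau,\tau')-9\tau\tau'$ is a sum of five products $f(\tau)g(\tau')$ of 1-Lipschitz functions. For each product,
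$$
f(\tau)\big(g(\tau')-g(\tau)\big)\le\int_\tau^{\tau'}f(v)g'(v)\,dv+\tfrac12(\tau-\tau')^2 .
$$
The integral has mean zero, because $\tau$ and $\tau'$ have the same law. Also, $\mathbb E[\tau\tau']=\mathbb E[\tau^2]-\frac12\mathbb E(\tau-\tau')^2$. Therefore
$$
\mathbb E\,\Phi(\tau,\tau')\le\mathbb E\,\Phi(\tau,\tau)-2\,\mathbb E(\tau-\tau')^2 .
$$
The inner product $\langle z(s-\tau),z(t-\tau)\rangle$ is almost surely nonzero. It follows that the unique optimal coupling is
$$
\tau'=\tau,\qquad\sigma'=\sigma\operatorname{sign}\langle z(s-\tau),z(t-\tau)\rangle .
$$
In other words, the sign flips exactly when $s<\tau<t$ and $w(t-\tau)<0$.

**The two limits.** On the grid of mesh $2^{-n}$, the sign can flip only in the step that contains $\tau$. Put $U_n=\lceil2^n\tau\rceil-2^n\tau$. Since $w(2^{-n}U_n)=(-2)^{-n}w(U_n)$, the flip occurs exactly when $(-1)^nw(U_n)<0$.

The pair $(\tau,U_n)$ converges in law to a pair of independent uniform variables. The set
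$$
\{v\in(0,1):w(v)>0\}=\bigcup_{k\ge1}(4^{-k},\,2\cdot4^{-k})
$$
has measure $1/3$, and its boundary is null. Together with the tightness shown in Section A.7, this implies that the interpolated chains converge to
$$
X^q_t=\big(3\tau,\ \sigma\,\kappa^{\mathbf 1\{t>\tau\}}\,z(t-\tau)\big).
$$
Here $\kappa$ is an independent sign with $\mathbb P(\kappa=-1)=q$, where $q=2/3$ along even $n$ and $q=1/3$ along odd $n$.

Both limits are lifts of $\mu$. They are optimal because the energy is lower semicontinuous and each interpolated chain has expected energy at most $\mathcal E(\mu)$. They are different because $(X_0^q,X_1^q)$ determines $\kappa$.

Finally, fix $t$. Almost surely $\tau\ne t$, and $X^q_t$ determines $\tau$ and the current sign. On $\{\tau<t\}$, the future is a function of $X_t^q$. On $\{\tau>t\}$, it is a function of $X^q_t$ and $\kappa$, and there the conditional law of $\kappa$ given the past is its unconditional law. Hence both limits are Markov. ∎
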